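# How many measurements prior information is worth in low-complexity models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior information about the support of a signal is usually exploited by tuning the weights of a norm, with an i.i.d. Gaussian measurement matrix held fixed. We determine what is possible when the weights, the norm and the matrix are all adapted to the prior. Let the signal consist of blocks of length $k$, with block $b$ non-zero independently with probability $\alpha_b$. We prove that the least number of measurements is $(1+o(1))\,k\sum_b\alpha_b(2-\alpha_b)$ as $k$ and $\sum_b\alpha_b$ grow, uniformly over all such priors. The lower bound holds for every matrix and every absolute norm of block norms. Weighted $\ell_{1,2}$ minimization with i.i.d. Gaussian measurements attains it when the entropy of the support is negligible, and a correlated Gaussian matrix attains it in general. For fixed $k$ we also find the sharp constant for dense priors. In particular, no matrix improves the Donoho–Tanner curve to leading order at its dense end.

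## I. Introduction

Compressed sensing recovers a structured vector $x\in\mathbb R^n$ from $m<n$ linear measurements $Ax$. Suppose that $x$ consists of $q$ blocks $x_1,\dots,x_q\in\mathbb R^k$, some of which vanish. The direct approach is the combinatorial problem

$$\mathsf P_{0,2}:\quad \min_z\ |\{b:z_b\ne0\}|\quad\text{s.t. } Az=Ax .$$

In practice it is replaced by a convex problem

$$\mathsf P_f:\quad \min_z\ f(z)\quad\text{s.t. } Az=Ax .$$

If block $b$ is known to be non-zero with probability $\alpha_b$, the standard choice is the weighted norm $f(z)=\sum_b w_b\|z_b\|_2$. For $k=1$ this is weighted $\ell_1$ minimization.

The best weights are known when $A$ has i.i.d. Gaussian entries. However, the prior could also be used to choose the norm and the matrix. We ask how many measurements are needed when all three choices are optimized together.

### A. Related Works

Khajehnejad et al. [3], Oymak et al. [4] and Flinth [5] optimized the weights of the $\ell_1$ norm for Gaussian matrices. Mansour and Saab [6] obtained weights of the form $1-\alpha$ from a null space analysis.

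Daei and Haddadi [1], and later Daei et al. [2], extended this program to block sparsity, using the conic geometry of Amelunxen et al. [7]. With their weights, the number of measurements is a sum of contributions from the parts of the prior. We ask whether this sum is a fundamental limit.

Donoho and Tanner [8] observed the Gaussian phase transition of $\ell_1$ minimization in many other ensembles. Donoho et al. [9] showed that for long blocks of density $\alpha$, the Gaussian threshold of block soft thresholding tends to $m/n=2\alpha-\alpha^2$. These works do not exclude better matrices.

Celentano and Montanari [10] proved barriers for convex penalties under Gaussian designs, and Tan et al. [11] treated right-rotationally invariant designs. Traonmilin et al. [12] compared regularizers through restricted isometry guarantees.

Linial and Novik [13] gave a bound valid for all matrices. It concerns recovery of all sparse vectors and is tight up to a constant. The upper bound theorem of Adin and Stanley (see [14]) limits the number of sign patterns that any matrix recovers by $\ell_1$ minimization. We therefore claim no novelty for Theorem IV.4 in the special case of the $\ell_1$ norm with $k=1$ and equal $\alpha_b$.

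Barvinok et al. [15] used clusters of nearby columns to obtain dimension $s^{1+o(1)}$ for random supports of size $s$, independently of $n$. Our construction combines clustering with locally quadratic dual certificates, as used in super-resolution [16]. Our lower bound uses leave-one-out leverage scores, as Mourtada [17] does for least squares.

### B. Applications

- **Block sparsity.** In multichannel acquisition, $k$ channels share one support, and training data provide the $\alpha_b$.
- **Entrywise sparsity.** A reliable support estimate is a set of coordinates with $\alpha_b$ close to one.
- **Gradient sparsity.** Signals with common change points have a block sparse gradient.

### C. Contributions

Put $s=\sum_b\alpha_b$ and $U=\sum_b\alpha_b(2-\alpha_b)$, so that $s\le U\le2s$.

1. Every matrix and every block-absolute norm need $kU-O(ks^{3/4})$ measurements (Theorem IV.4).
2. The weights of [1] with i.i.d. Gaussian measurements are asymptotically optimal among all these designs when $\sum_b\alpha_b\log(e/\alpha_b)=o(ks)$ (Corollary IV.6).
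3. For every prior, $kU+O(s\sqrt{k\log 2k}+k\sqrt s)$ measurements suffice. This determines the optimum for long blocks, including its constant (Theorem IV.8).
4. For fixed $k$ and dense priors, we find the largest saving $n-m$ possible for weighted $\ell_{1,2}$ minimization, to leading order (Theorem V.2).
5. The results transfer to multichannel total variation (Corollary VI.1).

### D. Outline of the paper

Section II gives the model and Section III the geometric tools. Sections IV, V and VI treat block, entrywise and gradient sparsity. Section VII concludes. Two proofs are deferred to the appendices.

### E. Notation

We write $n=qk$ and $\zeta_b=1-\alpha_b$. The columns of $A$ in block $b$ form $A_b$. The vector $g$ is standard Gaussian, $\chi_k$ is the length of such a vector in $\mathbb R^k$, and $\mu_k=\mathbb E\chi_k$. The norm $\|\cdot\|$ is Euclidean, and $(t)_+=\max(t,0)$. Constants $C$ are absolute unless a subscript shows a dependence.

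## II. Signal Model and Methodology

### A. Structured Signal Model

**Definition II.1 (Non-uniform block sparse signal).** Let $\xi_b$ be independent Bernoulli variables with means $\alpha_b\in(0,1)$, where $s\ge1$. The block support is $\mathcal B=\{b:\xi_b=1\}$, and its blocks are called active. Given non-zero directions $u_b\in\mathbb R^k$, let

$$\mathcal X(\mathcal B,u)=\{x:\ x_b=\xi_br_bu_b,\ r_b>0\}.$$

The pair $(A,f)$ *recovers* $(\mathcal B,u)$ if every $x\in\mathcal X(\mathcal B,u)$ is the unique solution of $\mathsf P_f$.

The magnitudes $r_b$ are arbitrary because the prior concerns only the support. For weighted $\ell_{1,2}$ norms they do not affect recovery. In [1] the $\alpha_b$ are constant on the sets of a partition and the number of active blocks per set is fixed. No partition is needed here.

**Definition II.2 (Block-absolute norm).** A norm is block-absolute if

$$f(z)=F\big(N_1(z_1),\dots,N_q(z_q)\big),$$

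where the $N_b$ are arbitrary norms on $\mathbb R^k$ and $F$ is a norm invariant under sign changes of its arguments.

This class contains the weighted $\ell_1$, $\ell_{1,2}$ and $\ell_{1,\infty}$ norms, the sparse group lasso, sorted block norms, and overlapping or latent group norms over unions of blocks.

### B. Measurement Matrix

**Definition II.3.** Fix a tolerance $\eta\in(0,1)$. Let $m^*$ be the least $m$ for which there are a block-absolute norm $f$ and a random $m\times n$ matrix $A$, independent of $\mathcal B$, such that

$$\mathbb P\{(A,f)\text{ recovers }(\mathcal B,u)\}\ge1-\eta\quad\text{for every }u.$$

Let $m^*_{1,2}\ge m^*$ be the same minimum over weighted $\ell_{1,2}$ norms.

The law of $A$ is arbitrary and may be deterministic. Positive weights can be absorbed by rescaling the $A_b$.

*Remark.* Some restriction on $f$ is necessary. Suppose $|\mathcal B|\le j$ and $A$ is generic with $(k+1)j$ rows. Then $A$ is injective on the span of $\mathcal X(\mathcal B,u)$ and any $j$ blocks. Let $f(z)$ be the minimum of $\sum_i\|Az^{(i)}\|$ over decompositions $z=\sum_i z^{(i)}$ into vectors with at most $j$ non-zero blocks. If $Az=Ax\neq0$ and $f(z)\le f(x)=\|Ax\|$, then every $Az^{(i)}$ is a multiple of $Ax$, and hence $z=x$. This norm simply encodes $\mathsf P_{0,2}$.

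### C. Methodology

Recovery forces the row space of $A$ to contain a dual certificate with prescribed active blocks and small inactive blocks. For the lower bound, we compute the least energy of such a vector in terms of leverage scores, whose sum is the rank of $A$. For the upper bound, we construct certificates close to a Gaussian vector.

## III. Conic Geometry

### A. Subdifferential

For a norm $f$ with dual $f^*$,

$$\partial f(x)=\{z:f^*(z)\le1,\ \langle z,x\rangle=f(x)\}.$$

The point $x$ solves $\mathsf P_f$ if and only if $\partial f(x)$ meets $\operatorname{range}(A^T)$. For a block-absolute norm, $f^*(z)=F^*(N_1^*(z_1),\dots,N_q^*(z_q))$, and $F^*$ is monotone on $\mathbb R^q_+$.

For the unweighted $\ell_{1,2}$ norm and unit directions, the subdifferential at every point of $\mathcal X(\mathcal B,u)$ is

$$\mathcal Z=\{z:\ z_b=u_b\ (b\in\mathcal B),\ \ \|z_b\|\le1\ (b\notin\mathcal B)\}.$$

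### B. Descent Cones and Gaussian Width

We use $k-1\le\mu_k^2\le k$ and the standard bounds, for $t\ge0$,

$$\mathbb P\{\chi_k\ge\sqrt k+t\}\le e^{-t^2/2},\qquad \mathbb E(\chi_k-\sqrt k-t)_+^2\le2e^{-t^2/2}.\tag{1}$$

Let $G$ be a standard Gaussian matrix with $m$ rows. Gordon's theorem [18, Theorem 3.2 and Corollary 3.3] states that if $\mathcal S$ is a closed subset of the unit sphere and $\mu_m\ge\mathbb E\sup_{v\in\mathcal S}\langle g,v\rangle+\tau$ with $\tau\ge0$, then $\operatorname{null}(G)$ misses $\mathcal S$ with probability at least $1-e^{-\tau^2/2}$.

**Lemma III.1.** Let $\Psi$ be an injective matrix with $n$ columns, and put

$$\Delta=\mathbb E_g\operatorname{dist}^2\big(g,\{y:\Psi^Ty\in\mathcal Z\}\big).$$

If $m\ge(\sqrt\Delta+\tau)^2+1$, then $A=G\Psi$ and the unweighted $\ell_{1,2}$ norm recover $(\mathcal B,u)$ with probability at least $1-e^{-\tau^2/2}$.

*Proof.* The closed cone $\mathcal D=\{h:\langle z,h\rangle\le0\ \forall z\in\mathcal Z\}$ contains the descent cone at every point of $\mathcal X(\mathcal B,u)$. If $h\in\mathcal D$ and $\Psi^Ty\in\mathcal Z$, then $\langle g,\Psi h\rangle\le\|g-y\|\|\Psi h\|$. The unit vectors of $\Psi\mathcal D$ thus have Gaussian width at most $\sqrt\Delta$. Apply Gordon's theorem. ∎

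### C. Contact Points and Convex Distance

*John's theorem* [19, Theorem 3.1]. For any norm $N$ on $\mathbb R^k$, there are linear coordinates in which $N\le\|\cdot\|$, and a symmetric, finitely supported random vector $u$ with $N(u)=\|u\|=1$ and $\mathbb Euu^T=I/k$.

*Talagrand's inequality* [20, Theorem 4.1.1]. Let $\mathcal A$ have probability $p>0$ in a finite product probability space. For a point $o$, let $d_T(o)$ be the distance from the origin to the convex hull of the vectors $(\mathbf 1_{o_b\ne o'_b})_b$, $o'\in\mathcal A$. Then $\mathbb Ee^{d_T^2/4}\le1/p$, and so $\mathbb Ed_T^2\le4\log(1/p)$.

## IV. Block Sparsity

This section answers three questions.

1. How many measurements does every design need?
2. When are optimal weights enough to reach this number?
3. Which matrix reaches it for every prior?

### A. Number of Measurements for Successful Recovery

Put $\omega_b=\alpha_b\zeta_b$ and $W=\sum_b\alpha_b\zeta_b^2\le s$. We first normalize $f$, in the manner of D-optimal design [21].

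**Lemma IV.1.** Let $f$ be block-absolute. After a linear change of coordinates in each block, there are

- independent, symmetric, finitely supported unit vectors $u_b$ with $\mathbb Eu_bu_b^T=I/k$, and
- a compact set $\mathcal K\subset\mathbb R_+^q$ and a finitely supported random vector $v\in\mathcal K$,

with the following properties.

(a) $\mathbb Ev_b^2=1$ for every $b$, and $\sum_b\omega_ba_b^2\le\sum_b\omega_b$ for every $a\in\mathcal K$.

(b) Suppose that $(A,f)$ recovers $(\mathcal B,u)$. Let $v'$ be maximal in $\{a_{\mathcal B}:a\in\mathcal K\}$ for the componentwise order. Then some $z\in\operatorname{range}(A^T)$ satisfies $z_b=v'_bu_b$ on $\mathcal B$ and $(\|z_b\|)_b\in\mathcal K$.

*Proof.* Apply John's theorem to each $N_b$. This gives the $u_b$, and also $\|\cdot\|\le N_b^*$. Let $\mathcal K=\{a\ge0:F^*(a)\le1\}$.

Let $\beta$ maximize $\sum_b\omega_b\log\beta_b$ over the convex hull of $\{(a_b^2)_b:a\in\mathcal K\}$. All $\beta_b$ are positive, and first-order optimality gives $\sum_b\omega_ba_b^2/\beta_b\le\sum_b\omega_b$ on $\mathcal K$. Replace $x_b$ by $\sqrt{\beta_b}x_b$ and $F(r)$ by $F((r_b/\sqrt{\beta_b})_b)$. This keeps the $N_b$ and makes $\beta=\mathbf 1$, which proves (a).

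For (b), we may assume $\mathcal B\ne\emptyset$. Let $\mathcal E=\{z\in\operatorname{range}(A^T):f^*(z)\le1\}$. For every $r$ that is positive on $\mathcal B$ and zero elsewhere, recovery gives $z\in\mathcal E$ with

$$\sum_{b\in\mathcal B}r_b\langle z_b,u_b\rangle=F(r)\ge\sum_{b\in\mathcal B}r_bv'_b .$$

By continuity in $r$ and the minimax theorem, a single $z\in\mathcal E$ has $\langle z_b,u_b\rangle\ge v_b'$ for all $b\in\mathcal B$. Monotonicity of $F^*$ gives $(\|z_b\|)_b\in\mathcal K$. Maximality of $v'$ then forces $\|z_b\|=v'_b$ on $\mathcal B$, so $z_b=v'_bu_b$. ∎

Fix a matrix $A$ with $m$ independent rows, and let $\lambda\ge1$. For each support, define a symmetric matrix $Q$ on the active blocks by

$$a^TQa=\min_y\Big\{\lambda\sum_{b\in\mathcal B}\|A_b^Ty-a_b\|^2+\sum_{b\notin\mathcal B}\omega_b\|A_b^Ty\|^2\Big\}.\tag{2}$$

Thus $0\preceq Q\preceq\lambda I$, and

$$Q=\lambda I-\lambda^2A_{\mathcal B}^TM^{-1}A_{\mathcal B},\qquad M=\lambda\sum_{b\in\mathcal B}A_bA_b^T+\sum_{b\notin\mathcal B}\omega_bA_bA_b^T.$$

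Put $T=\operatorname{tr}Q/k$. The next two lemmas show that few rows make $\mathbb ET$ large, whereas recovery makes it small.

**Lemma IV.2.** $\ \ m/k\ge U+W-W/\lambda-(1+1/\lambda)\,\mathbb ET.$

*Proof.* Let $M^{(b)}$ be $M$ with $\xi_b$ set to zero, and put $L_b=\omega_bA_b^T(M^{(b)})^{-1}A_b$. Then $0\preceq L_b\preceq I$, and $L_b$ is independent of $\xi_b$. Expanding $m=\operatorname{tr}(M^{-1}M)$ and taking expectations gives

$$\frac mk=s-\frac{\mathbb ET}\lambda+\frac1k\sum_b\zeta_b\,\mathbb E\operatorname{tr}L_b.\tag{3}$$

When $\xi_b=1$, the Woodbury identity gives the diagonal block $Q_{bb}=c_b(L_b)$, where

$$c_b(\ell)=\frac{\lambda\omega_b(1-\ell)}{\omega_b(1-\ell)+\lambda\ell}.$$

Hence $\mathbb ET=k^{-1}\sum_b\alpha_b\mathbb E\operatorname{tr}c_b(L_b)$.

Drop the index $b$ and write $c=c(\ell)$. For $\ell<1$ we have $\ell/(1-\ell)=\omega/c-\omega/\lambda$. Since $t/(1+t)$ is 1-Lipschitz on $[0,\infty)$,

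$$\ell\ge\frac{\omega}{\omega+c}-\frac\omega\lambda .$$

This also holds for $\ell=1$. Using $\omega=\alpha\zeta$ and $\zeta^2/t\ge2\zeta-t$ at $t=\omega+c$, we get

$$\zeta\ell\ \ge\ \alpha\zeta+\alpha\zeta^2-\alpha c-\alpha\zeta^2/\lambda .$$

Apply this to every eigenvalue of every $L_b$ in (3), and note that $s+\sum_b\alpha_b\zeta_b=U$. ∎

**Lemma IV.3.** Suppose that $(A,f)$ recovers $(\mathcal B,u)$ with probability at least $p$, where $u$ is as in Lemma IV.1 and independent of $\mathcal B$. Then

$$\mathbb ET\le W+5\lambda\sqrt{s/p}.$$

*Proof.* Fix $\mathcal B$. For each value of $v$, choose a maximal element $v'\ge v_{\mathcal B}$, without reference to $u$. Put $D_v=\operatorname{diag}(v')\otimes I_k$.

If recovery holds, insert the certificate of Lemma IV.1(b) into (2). By part (a),

$$u_{\mathcal B}^TD_vQD_vu_{\mathcal B}\le\sum_b\omega_b-\sum_{b\in\mathcal B}\omega_bv_b'^2 .$$

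Averaging over $v$ yields

$$u_{\mathcal B}^T\bar Qu_{\mathcal B}\le W_{\mathcal B},\qquad \bar Q=\mathbb E_v[D_vQD_v],\quad W_{\mathcal B}=\sum_{b\notin\mathcal B}\omega_b.\tag{4}$$

Let $D=(\mathbb E_vD_v^2)^{1/2}\succeq I$ and $Q'=D^{-1}\bar QD^{-1}$. Then $0\preceq Q'\preceq\lambda I$, and $Q'$ has the same diagonal blocks as $Q$. The matrix $\bar Q$ has the same eigenvalues as $Q'^{1/2}D^2Q'^{1/2}\succeq Q'$. Truncating the eigenvalues of $\bar Q$ at $\lambda$ therefore gives a matrix $\tilde Q$, depending only on $\mathcal B$, with

$$0\preceq\tilde Q\preceq\lambda I,\qquad\tilde Q\preceq\bar Q,\qquad\operatorname{tr}\tilde Q\ge kT.$$

By (4), on the event of recovery the variable

$$Y=(\mathbb ET-T)+\big(\operatorname{tr}\tilde Q/k-u_{\mathcal B}^T\tilde Qu_{\mathcal B}\big)+(W_{\mathcal B}-W)$$

is at least $\mathbb ET-W$. Its three terms are centered, and we bound their variances.

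Activating one block changes the old part of $Q$ by a matrix of rank at most $k$ and norm at most $\lambda$. It also adds a diagonal block of trace at most $k\lambda$. So $T$ changes by at most $2\lambda$, and the Efron–Stein inequality gives $\operatorname{Var}T\le4\lambda^2s$.

Given $\mathcal B$, symmetry and isotropy of the $u_b$ bound the variance of the quadratic form by

$$\lambda^2|\mathcal B|/4+2\|\tilde Q\|_F^2/k^2\le3\lambda^2|\mathcal B|.$$

Finally, $\operatorname{Var}W_{\mathcal B}\le s$. Thus $p\,(\mathbb ET-W)_+^2\le\mathbb EY^2\le25\lambda^2s$. ∎

**Theorem IV.4.** For every block length and every prior,

$$m^*\ge kU-\frac{12\,k\,s^{3/4}}{\sqrt{1-\eta}}.$$

*Proof.* Average the guarantee of Definition II.3 over the directions of Lemma IV.1. Some fixed $A$ then succeeds with probability at least $p=1-\eta$. Delete its dependent rows. Lemmas IV.2 and IV.3 give

$$m/k\ge U-2s/\lambda-10\lambda\sqrt{s/p}.$$

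Take $\lambda=s^{1/4}$. ∎

### B. Optimal Weights

Using weights $w$ with an i.i.d. Gaussian matrix amounts to taking $\Psi=\operatorname{diag}(1/w_b)\otimes I_k$ in Lemma III.1. With $\phi(t)=\mathbb E(\chi_k-t)_+^2$,

$$\Delta=\sum_b\big[\xi_b(k+w_b^2)+(1-\xi_b)\phi(w_b)\big].\tag{5}$$

The mean of (5) is $\sum_b\psi(\alpha_b,w_b)$, where $\psi(\alpha,t)=\alpha(k+t^2)+(1-\alpha)\phi(t)$. The optimal weights of [1] minimize these terms, giving the count

$$\hat m=\sum_b\min_{t\ge0}\psi(\alpha_b,t).$$

**Lemma IV.5.** Let $\Lambda=\log(e/\alpha)$ and $t=(1-\alpha)\sqrt k+\sqrt{2\Lambda}$. Then

$$\psi(\alpha,t)\le k\alpha(2-\alpha)+\alpha\big(4\sqrt{k\Lambda}+3\Lambda\big).$$

*Proof.* We have $(\chi_k-t)_+\le\alpha\sqrt k+Y$ with $Y=(\chi_k-\sqrt k-\sqrt{2\Lambda})_+$. By (1), $\mathbb EY\le\alpha/2$ and $\mathbb EY^2\le\alpha$. Hence $\phi(t)\le\alpha^2k+\alpha^2\sqrt k+\alpha$. Expand $t^2$ and use $\Lambda\ge1$. ∎

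**Corollary IV.6.** Suppose that $s\to\infty$ and $H:=\sum_b\alpha_b\log(e/\alpha_b)=o(ks)$. Then i.i.d. Gaussian measurements with the weights of [1] succeed with $(1+o(1))\,m^*$ rows.

*Proof.* Lemma IV.5 and the Cauchy–Schwarz inequality give $\hat m\le kU+4\sqrt{ksH}+3H$. The lemma also shows that the minimizing weights satisfy $k+w_b^2\le4k+5\log(e/\alpha_b)$. Split the coefficient of $\xi_b$ in (5) into two parts according to this bound. Then

$$\mathbb E|\Delta-\hat m|\le4k\sqrt s+10H=o(ks).$$

Apply Lemma III.1 and Theorem IV.4. ∎

### C. Optimal Matrix

For very sparse priors, $\hat m$ grows like $2H$, which is unbounded at fixed $k$ and $s$. The following design removes this term while keeping the constant $2$. It is constructed in Appendix A.

**Proposition IV.7.** For any finite set of blocks and any $s\ge1$, there is a random injective matrix $\Psi$ with the following property. For every support of size $s_0$ and all directions, $\Delta\le2ks_0+R$, where $R\ge0$ and

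$$\mathbb E_\Psi R\le C\big(s_0\sqrt{k\log2k}+s+s_0^2/s\big).$$

**Theorem IV.8 (Main theorem).** For every block length and every prior,

$$kU-\frac{12ks^{3/4}}{\sqrt{1-\eta}}\ \le\ m^*\ \le\ m^*_{1,2}\ \le\ kU+C_\eta\big(s\sqrt{k\log2k}+k\sqrt s\big).$$

Consequently, as $k,s\to\infty$, uniformly in $q$ and in the prior,

$$m^*=(1+o(1))\,k\sum_b\alpha_b(2-\alpha_b).$$

*Proof.* Only the upper bound remains. Call a block rare if $\alpha_b<1/k$. Take $\Psi$ block diagonal, using Proposition IV.7 on the rare blocks and the weights of Lemma IV.5 on the others.

Let $s_0$ count the active rare blocks. Then $\Delta\le X+R$, where $X$ is $2ks_0$ plus the sum (5) over the other blocks. For those blocks, $\Lambda\le\log(ek)$ and $w_b^2\le Ck$. For rare blocks, $2k\alpha_b\le k\alpha_b(2-\alpha_b)+\alpha_b$. Therefore

$$\mathbb EX\le kU+Cs\sqrt{k\log2k},\qquad\operatorname{Var}X\le Ck^2s.$$

Since $\mathbb Es_0\le s$ and $\mathbb Es_0^2\le2s^2$, we also have $\mathbb ER\le Cs\sqrt{k\log2k}$. Apply Chebyshev's inequality to $X$, Markov's inequality to $R$, and Lemma III.1, each with failure probability $\eta/3$. ∎

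The uniform prior with the same mean sparsity has $\alpha_b=s/q$. Relative to it, a non-uniform prior therefore saves

$$k\sum_b(\alpha_b-s/q)^2+o(ks)$$

measurements. Thus, for long blocks, the value of prior information is set by the variance of the $\alpha_b$. The saving is asymptotically at most a factor of two.

## V. Entrywise Sparsity and Short Blocks

Now $k$ is fixed, and $k=1$ is allowed. We ask two questions.

1. How much can any design gain over i.i.d. Gaussian measurements?
2. Is there a regime in which no matrix gains anything to leading order?

Put $V=\sum_b\zeta_b^2$, so that $kU=n-kV$.

**Lemma V.1.** With weights $w_b=1-\alpha_b$, i.i.d. Gaussian measurements succeed with $n-\mu_k^2V+C_\eta k\sqrt q$ rows.

*Proof.* Scale the weights to $w_b=\mu_k\zeta_b$. Since $\phi(t)\le k-2\mu_kt+t^2$, we have $\psi(\alpha_b,w_b)\le k-\mu_k^2\zeta_b^2$. The variance of (5) is at most $k^2q$. Apply Chebyshev's inequality and Lemma III.1. ∎

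Since $k-\mu_k^2\le1$, Theorem IV.4 shows that no design saves more than $V+o(q)$ further rows. This is at most about one measurement per block. For dense priors and weighted $\ell_{1,2}$ norms, the constant $\mu_k^2$ itself is optimal.

**Theorem V.2.** There is $\varepsilon_k>0$ such that, if $\varepsilon=\max_b(1-\alpha_b)\le\varepsilon_k$, then

$$\mu_k^2V-C_{k,\eta}\sqrt q\ \le\ n-m^*_{1,2}\ \le\ (1+C_k\varepsilon^{1/4})\,\mu_k^2V+C_{k,\eta}\sqrt q .$$

The first inequality is Lemma V.1. The second is proved in Appendix B.

For $k=1$ and constant $\alpha$, let $n\to\infty$ and then $\alpha\to1$. The best threshold of $\ell_1$ minimization over all matrices satisfies

$$1-\frac mn=\Big(\frac2\pi+o(1)\Big)(1-\alpha)^2.$$

Gaussian matrices attain it, so the Donoho–Tanner curve is optimal to leading order at this end.

## VI. Gradient Sparsity and Dictionaries

Does the answer change when the sparsity is in a transform domain? Let $X\in\mathbb R^{d\times k}$ and $\Omega\in\mathbb R^{q\times d}$. Regard the rows of $\Omega X$ as blocks, and minimize $f(\Omega X)$ subject to linear measurements of $X$. When $\Omega$ has full row rank, define $m^*_\Omega$ as in Definition II.3, requiring recovery of every $X$ with $\Omega X\in\mathcal X(\mathcal B,u)$.

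**Corollary VI.1.**

(a) If $\Omega$ has full row rank, then $m^*_\Omega=m^*+k(d-q)$. In particular, for the one-dimensional difference operator, $m^*_\Omega=(1+o(1))kU$ as $k,s\to\infty$, and multichannel total variation attains this value.

(b) For arbitrary $\Omega$, there is a random matrix with at most $2ks+C_\eta s\sqrt{k\log2k}+k\dim\operatorname{null}(\Omega)$ rows such that $\ell_{1,2}$-analysis recovers any fixed $X$ having at most $s$ non-zero rows in $\Omega X$ with probability at least $1-\eta$.

*Proof.* For the upper bounds, measure the component of $X$ in $\mathcal N=\{X:\Omega X=0\}$ directly, and apply a block sparse design to $\Omega X$. In (b), use Proposition IV.7 on all blocks, with Markov's inequality and Lemma III.1.

For the lower bound in (a), uniqueness requires $A$ to be injective on $\mathcal N$. Project the measurements onto $(A\mathcal N)^\perp$. This leaves $m-k(d-q)$ measurements of $\Omega X$, and they define the same feasible set for $\Omega X$. ∎

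Unlike the analysis bound of [1], these counts do not involve the condition number of $\Omega$.

## VII. Conclusion

For long blocks, the joint optimum over weights, block-absolute norms and matrices is $k\sum_b\alpha_b(2-\alpha_b)$ to leading order. This is $k$ times the expected size of the union of two independent supports. Additivity over the parts of the prior, observed in [1] for Gaussian matrices, therefore holds for the best possible design.

For fixed $k$ and intermediate $\alpha$ our bounds do not meet. In particular, we do not determine whether the Donoho–Tanner curve is exactly optimal on an interval. The design of Appendix A has large constants and can have very small margins, and we make no claim about its behavior under noise.

## Appendix A: Proof of Proposition IV.7

*Construction.* Take $n_T=\lceil k^3s\rceil$ complete trees of depth $J\ge1$, in which each internal node has $512$ children labelled by $\{0,1\}^9$. Choose $J$ so that there are at least as many leaves as blocks. Assign the blocks to leaves by a uniformly random injection.

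A block whose path has labels $e_1,\dots,e_J$ receives the position

$$\theta_b=\sum_{\ell=1}^J3^{-\ell}e_\ell\in[0,\tfrac12]^9.$$

If $a\ne b$ lie in one tree and their last common ancestor has depth $j$, then

$$3^{-j}/6\le\|\theta_a-\theta_b\|\le3/2.\tag{6}$$

Let $\epsilon=\epsilon_0/\sqrt k$, where $\epsilon_0$ is a small absolute constant. Put

$$t=\sqrt k+\sqrt{6\log k}+1\le4\sqrt k,\qquad\sigma_0=\frac\epsilon{\sqrt k},\qquad\sigma_\ell=\frac{\epsilon^2\,18^{-\ell}}{\sqrt k}\quad(\ell\ge1).$$

The vector $y$ consists of one vector $c\in\mathbb R^k$ for each tree and one tuple $y_\nu=(y_\nu^0,\dots,y_\nu^{10})\in(\mathbb R^k)^{11}$ for each node $\nu$. Write $|\nu|$ for the depth of $\nu$, and define

$$p_\nu(\theta)=y_\nu^0+\sum_{i=1}^9\theta(i)\,y_\nu^i+\|\theta\|^2y_\nu^{10},$$

$$(\Psi^Ty)_b=\frac ct+\sum_{\nu\text{ on the path of }b}\sigma_{|\nu|}\,p_\nu(\theta_b).\tag{7}$$

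Here $c$ belongs to the tree of $b$, and the path includes the root and the leaf. The leaf coefficients make $\Psi^T$ surjective, so $\Psi$ is injective.

Starting from $y=g$, we modify $y$ until $\Psi^Ty\in\mathcal Z$.

*Truncation.* Treat each tree according to its number of active blocks.

- If there is none, project $c$ onto the ball of radius $t-1$.
- If there is exactly one, say $a$, remove the $u_a$-component from the eleven vectors at the root.
- If there are several, set $c$ and the eleven root vectors to zero.

Then project every $y_\nu$ onto the ball of radius $8\cdot2^{|\nu|}\sqrt k$.

Let $Z(b)$ denote the sum over $\nu$ in (7) after this step. The root term has coefficients of norm at most $8\epsilon$, and a term of depth $\ell\ge1$ has coefficients of norm at most $8\epsilon^29^{-\ell}$. In particular, $\|Z(b)\|\le C\epsilon$.

For an active block $a$, let $P_a=\sum_\nu\sigma_{|\nu|}p_\nu$, summed over its path. This polynomial has coefficients $O(\epsilon)$. Its root term is orthogonal to $u_a$, so $\langle P_a,u_a\rangle$ has coefficients $O(\epsilon^2)$.

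Let $b$ be in the same tree, and put $D=\|\theta_b-\theta_a\|$. The sums $Z(b)$ and $P_a(\theta_b)$ differ only below the last common ancestor. Hence, by (6),

$$\|Z(b)-P_a(\theta_b)\|\le C_1\epsilon^2D^2,\qquad\|P_a(\theta_b)-P_a(\theta_a)\|\le C_1\epsilon D.\tag{8}$$

The constants so far do not depend on $\epsilon_0\le1$.

*Correction.* Let $\nu_a$ be the highest node whose subtree contains $a$ and no other active block, and let $\ell_a=|\nu_a|$. These subtrees are disjoint. Put $\Pi_a=I-u_au_a^T$ and $\kappa=(C_1^2+2C_1)\epsilon^2$, and define

$$R_a(\theta)=\big(1-\kappa\|\theta-\theta_a\|^2-\langle P_a(\theta),u_a\rangle\big)u_a-\Pi_aP_a(\theta_a).$$

If $\ell_a\ge1$, add the coefficients of $R_a/\sigma_{\ell_a}$ to $y_{\nu_a}$. If $\ell_a=0$, set $c=tR_a(0)$ and add the non-constant coefficients of $R_a/\sigma_0$ at the root.

In both cases, (7) now equals $Z(b)+R_a(\theta_b)$ on the subtree of $\nu_a$. At $b=a$ this is $u_a$. For small $\epsilon_0$ we have $\kappa D^2\le1$. By (8) and orthogonality, the norm elsewhere on the subtree is at most

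$$\sqrt{(1-\kappa D^2)^2+C_1^2\epsilon^2D^2}+C_1\epsilon^2D^2\le1-\tfrac12(\kappa-C_1^2\epsilon^2)D^2+C_1\epsilon^2D^2=1.$$

Outside these subtrees the norm is at most $1-1/t+C\epsilon\le1$, for small $\epsilon_0$. Thus $\Psi^Ty\in\mathcal Z$. Fix such an $\epsilon_0$.

*Cost.* By (1), the expected squared displacements of all the ball projections sum to at most

$$2n_T\Big(k^{-3}+\sum_{\ell\ge0}512^\ell e^{-8\cdot4^\ell k}\Big)\le Cs.$$

Suppose $\ell_a=0$. The new $c$ has norm at most $t(1+C\epsilon)\le t+C$, and it is independent of the Gaussian vector that it replaces. Its cost is at most

$$k+(t+C)^2\le2k+C\sqrt{k\log2k}.$$

Removing the eleven scalar components and correcting the root coefficients cost $O(1+\epsilon^4/\sigma_0^2)=O(1)$.

Suppose $\ell_a\ge1$. The correction, together with setting the root vectors to zero, costs at most $C(k+\sigma_{\ell_a}^{-2})\le Ck^3\,324^{\ell_a}$.

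Each $y_\nu$ is changed at most three times, and each $c$ only once. Therefore $\Delta\le2ks_0+R$, with

$$R=C\Big(s+s_0\sqrt{k\log2k}+k^3\sum_{a:\,\ell_a\ge1}324^{\ell_a}\Big).$$

The event $\ell_a\ge\ell\geq1$ requires another active block below the ancestor of $a$ at depth $\ell-1$. Its probability is at most $s_0/(n_T512^{\ell-1})$. Since $324<512$, the last term of $R$ has mean at most $Cs_0^2/s$. ∎

## Appendix B: Proof of Theorem V.2

Absorb the weights into $A$, and let the $u_b$ be independent and uniform on the $2k$ signed coordinate vectors. Some fixed $A$ succeeds with probability at least $p=1-\eta$.

Let $P$ be the orthogonal projector onto $\operatorname{null}(A)$. Put $r=\operatorname{tr}P\ge n-m$ and

$$\ell_b=\operatorname{tr}P_{bb}=\sum_c\|P_{bc}\|_F^2.$$

*An approximate certificate.* Each successful pattern $(\xi_b,u_b)_b$ has a certificate in $\operatorname{range}(A^T)\cap\mathcal Z$. For an arbitrary pattern, average these certificates with the coefficients that attain its convex distance $d_T$ to the successful set. This gives a vector $z$ with

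$$Pz=0,\qquad\|z_b\|\le1\ \text{ for all }b,\qquad\sum_{b\in\mathcal B}\|z_b-u_b\|^2\le4d_T^2.$$

Put $a=(\xi_bu_b)_b$. From $\langle z,Pa\rangle=0$ we obtain

$$a^TPa\le2d_T\|Pa\|+\sum_{b\notin\mathcal B}\|(Pa)_b\|.$$

Let $h_b=\sum_cP_{bc}u_c$. Adding independent centered terms cannot decrease an expected norm. Taking expectations and using Talagrand's inequality therefore gives

$$(1-\varepsilon)\frac rk\le4\sqrt{\frac rk\log\frac1p}+\sum_b\zeta_b\,\mathbb E\|h_b\|.\tag{9}$$

*Gaussian replacement.* Call $c$ heavy if $\ell_c>\varepsilon^{3/2}$, and light otherwise. For light $c$,

$$\|P_{bc}\|_{2\to2}\le\sqrt{\ell_b\ell_c}\le\varepsilon^{3/4}\sqrt{\ell_b}.$$

In $h_b$, replace the light $u_c$ one at a time by Gaussian vectors of covariance $I/k$. The third absolute moments of the old and new summands total at most $C\varepsilon^{3/4}\ell_b^{3/2}$.

The function $(\|x\|^2+\tau^2)^{1/2}$ is within $\tau$ of $\|x\|$, and its third derivative has norm at most $C/\tau^2$. Taylor's formula with $\tau=\varepsilon^{1/4}\sqrt{\ell_b}$ shows that the replacement changes $\mathbb E\|h_b\|$ by at most $C\varepsilon^{1/4}\sqrt{\ell_b}$.

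The heavy part $h'_b$ of $h_b$ is symmetric. By Jensen's inequality, replacing it by $\sqrt{\pi/2}\,\gamma h'_b$, with $\gamma$ an independent standard normal variable, cannot decrease the expected norm. Given $h_b'$, the resulting vector is Gaussian.

A centered Gaussian vector in $\mathbb R^k$ with covariance $\Sigma$ has expected norm at most $\mu_k\sqrt{\operatorname{tr}\Sigma/k}$, because this expectation is concave and symmetric in the eigenvalues of $\Sigma$. Since $\pi/2\le2$, we conclude that

$$\mathbb E\|h_b\|\le\frac{\mu_k}k\sqrt{\ell_b+e_b}+C\varepsilon^{1/4}\sqrt{\ell_b},\qquad e_b=\sum_{c\text{ heavy}}\|P_{bc}\|_F^2.$$

*Summation.* Symmetry of $P$ gives $\sum_be_b=\sum_{c\text{ heavy}}\ell_c$. Hence $\sum_{b\text{ light}}(\ell_b+e_b)\le r$. By the Cauchy–Schwarz inequality, the light blocks contribute at most $(\mu_k/k+C\varepsilon^{1/4})\sqrt{Vr}$ to the sum in (9).

A heavy block contributes at most $\varepsilon\sqrt{\ell_b}\le\varepsilon^{1/4}\ell_b$, so all heavy blocks contribute at most $\varepsilon^{1/4}r$. For $\varepsilon\le\varepsilon_k$, (9) now gives

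$$\sqrt r\le(1+C_k\varepsilon^{1/4})\,\mu_k\sqrt V+C_{k,\eta}.$$

Squaring and using $V\le q$ completes the proof. ∎
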